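# Ant-Inspired Census via Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ants gauge crowding by how often they meet, and Musco, Su and Lynch proved that this works for anonymous random walkers on a torus. An encounter rate, however, reveals only the ratio of the number of agents $n$ to the number of nodes $A$. We ask how long an agent must count collisions to learn $n$ itself.

For independent, uniformly placed lazy random walkers on a two-dimensional torus of unknown size, a constant-factor estimate takes $\Theta(A\log^2A)$ rounds, for every $n\ge1$. Well before that time, everything the agent sees is close in total variation to what it would see in an infinite colony. The corresponding time is $\Theta(A^2)$ on the ring and $\Theta(A^{2-2/k})$ on tori of fixed dimension $k\ge3$, so dimension two is the fastest. At any fixed density at most one, an agent that walks in straight lines on the two-dimensional torus needs only $O(A^{3/4}\log A)$ rounds.

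## 1 Introduction

Encounters are an important source of information for ants. For example, *Temnothorax* scouts use their encounter rate to sense a quorum at a new nest [Pra05]. Musco, Su and Lynch [MSL17] gave this behavior a theoretical basis. They showed that a random walker on a grid can estimate population density from its collisions almost as quickly as from independent samples.

Density does not distinguish a small colony in a small nest from a large colony in a large one. In the model of [MSL17], an agent can recognize neither a place nor another agent. That paper notes that a solitary agent cannot learn the size of its torus, and its algorithm for network size relies on knowing the number of walkers. We study what happens when neither number is known. *How long does an ant need to count its own colony?*

### 1.1 Census on the Grid

The information must come from repeat collisions, which are the main obstacle to density estimation. On a two-dimensional torus with $A$ nodes and density $d$, the number of collisions in a window of $A$ rounds has variance of order $dA\log A$. Nearby windows have covariance of order $dA$, and this covariance disappears once the walks have mixed. Locating its disappearance reveals $A$. The correlation to be detected has order $1/\log A$, which suggests that $\log^2A$ windows suffice, whatever the density.

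It is much less clear that nothing works sooner. An agent could study unusual gaps, large bursts or high-order correlations, and compare them with its own path. By round $A\log^2A$ it has collided with each other agent about $\log^2A$ times on average. A lower bound must show that anonymity hides all this repetition, even when $n$ is enormous.

### 1.2 Our Contributions

For lazy random walkers, we determine the time needed for a constant-factor census on tori of every fixed, known dimension. All bounds are uniform in $n\ge1$.

| Topology with $A$ nodes | Rounds |
|---|---|
| Ring | $\Theta(A^2)$ |
| Two-dimensional torus | $\Theta(A\log^2A)$ |
| $k$-dimensional torus, $k\ge3$ | $\Theta(A^{2-2/k})$ |

Each entry has the order of the squared hitting time divided by the relaxation time. An extra factor $\epsilon^{-2}\log(2/\delta)$ suffices for accuracy $1\pm\epsilon$ with probability $1-\delta$ (Theorem 1). At a small constant times the listed bound, the agent cannot even tell that its colony is finite (Theorems 5 and 13).

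Census differs from density estimation in three ways. Higher density does not improve the order of the time. The two-dimensional grid is almost quadratically faster than the complete graph, which needs $\Omega(A^2)$ rounds. Finally, deliberate movement gives a polynomial speedup on that grid at any fixed density $d\le1$ (Theorem 14).

The closest earlier question we know is due to Benjamini and Lovász [BL02]. They start one walker at each node of an unknown graph, watch the load at one node, and ask how long it takes to determine the graph's size. They point out that widely spaced observations are nearly independent binomials. Estimation from such samples is a classical problem [Hal94] and needs order $A^2$ of them. Sampling once per mixing time would therefore cost order $A^3$ rounds on the grid. Our observer moves and does not know the density. Our sharp bounds concern tori, and do not settle their question for general graphs.

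Related work recovers graph parameters from one walker's return times [BKLRT06] or from trajectories with recognizable nodes [BOP18]. Benjamini and Kozma [BK13] recover the number of walkers on an infinite recurrent graph from an infinite observation. Inference from the autocorrelation of particle counts goes back to Smoluchowski (see [GJ21]), and the effect of a bounded domain on that autocorrelation is known in fluorescence spectroscopy [JXMGE20]. Our estimator belongs to this tradition.

Our main technical contribution is the lower bound. We cut trajectories into excursions, as in Poisson approximations of a walk on a torus [TW11, CPV16]. We then combine the Fisher information method of Kontoyiannis, Harremoës and Johnson [KHJ05] with conditional intensities, in the spirit of [Bro83]. This gives an entropy bound in which $n$ cancels.

### 1.3 Road Map

Section 2 defines the model. Section 3 gives the census algorithm, and Section 4 proves the matching lower bound in dimensions $k\ge2$. Section 5 treats the ring and the complete graph. Section 6 lists open questions. Appendix A analyzes an agent that walks in straight lines.

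## 2 Theoretical Model for Census

Fix a dimension $k$. The torus $(\mathbb Z/L\mathbb Z)^k$ has side $L\ge3$ and $A=L^k$ nodes. An *observer* and $n\ge1$ other agents start at independent uniform nodes in round $0$. The density is $d=n/A$.

In each round, each agent independently stays put with probability $1/2$ and otherwise moves to a uniform neighbor. This laziness is our one change to the dynamics of [MSL17]. Without it, on a torus of even side, agents of the wrong parity could never be seen.

In round $r$ the observer sees the number $N_r$ of other agents at its node. It also knows the sum $W_r\in\mathbb Z^k$ of its own steps.

### 2.1 The Census Problem

The observer knows $k$, but not $n$, $L$ or $d$. It must estimate $n$ from $(W_r,N_r)_{1\le r\le t}$. Write $\mathcal P^t_{n,L}$ for the law of this transcript. Write $\mathcal P^t_{d,\infty}$ for its law in the *infinite colony*, where independent Poisson$(d)$ numbers of agents start at the nodes of $\mathbb Z^k$. Define

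$$g(L)=\begin{cases}L&k=1,\\ \log L&k=2,\\ 1&k\ge3,\end{cases}\qquad\qquad T(L)=L^{2k-2}g(L)^2 .$$

Throughout, $c,C>0$ depend only on $k$ and may change between occurrences.

Let $|x|$ be the sup-norm distance from $x$ to $0$. Let $p_m$ and $p_m^\infty$ be the $m$-step distributions of a walk from $0$ on the torus and on $\mathbb Z^k$. We use the local central limit theorem and the following standard estimates (see [LL10]):

$$p_m(x)\le C(m+1)^{-k/2}e^{-c|x|^2/(m+1)}\qquad(m\le L^2),\tag{1}$$

$$|L^kp_m(x)-1|\le Ce^{-cm/L^2}\qquad(m\ge L^2/4),\tag{2}$$

$$\mathbb P\Big[\max_{i\le m}|W_i|\ge a\Big]\le Ce^{-ca^2/m}.\tag{3}$$

Together, (1) and (2) imply that for all $m$,

$$p_m(x)\le C(1+|x|+\sqrt m)^{-k}+CL^{-k}.\tag{4}$$

As in [MSL17], we often condition on $W$. The trajectories of the other agents relative to the observer are then i.i.d., and each is uniformly distributed in every round.

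## 3 Random-Walk-Based Census

The eigenvalues of the walk are

$$\lambda_j=1-\frac1k\sum_{i=1}^k\sin^2(\pi j_i/L),\qquad j\in\mathbb Z^k\cap(-L/2,L/2]^k.$$

The largest one below $1$ is $\lambda_*(L)=1-\frac1k\sin^2(\pi/L)$. Put

$$\phi_m(\lambda)=\frac{\lambda^{2m+2}(1-\lambda^{2m})^4}{(1-\lambda^2)^2},\qquad \Gamma(m,L)=L^{-k}\sum_{j\ne0}\phi_m(\lambda_j).$$

For each candidate side $\ell$, the algorithm tests whether correlations last as long as they would on a torus of that side. It uses large constants $C_0$ and $C_1$, chosen in that order.

**Algorithm 1 (Random-Walk-Based Census).**

1. Walk for $t$ rounds and set $\tilde d=\frac1t\sum_rN_r$.
2. For each integer $\ell\ge3$ with $C_1T(\ell)\le t$:
   - Let $m=m_\ell$ be the least power of two that is at least $4C_0\ell^2$.
   - Form $\lfloor t/(6m)\rfloor$ consecutive *frames*, each with six windows of $m$ rounds. Let $Z_1,\dots,Z_6$ be the collision totals in the windows of a frame.
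   - Let $U_m$ be the average of $(Z_2-Z_1)(Z_4-Z_5)$ over the frames.
   - Accept $\ell$ if $U_m\ge(1-\frac1{2\ell})\,\tilde d\,\Gamma(m,\ell)$.
3. Let $\tilde L$ be the largest accepted $\ell$, or $3$ if there is none. Return $\tilde A=\tilde L^k$ and $\tilde n=\tilde d\tilde A$.

### 3.1 Random-Walk-Based Census Analysis

We prove the following theorem in Section 3.4.

**Theorem 1 (Census Accuracy Bound).** *Let $k,n\ge1$, $L\ge3$ and $\epsilon,\delta\in(0,1)$. There is an algorithm that is given only $k$, $t$, $\delta$ and the collision counts, with the following guarantee. If*

$$t\ge C\,T(L)\,\frac{\log(2/\delta)}{\epsilon^2},$$

*then with probability at least $1-\delta$ it estimates both $n$ and $A$ within a factor $1\pm\epsilon$.*

### 3.2 The Statistic in Expectation

**Lemma 2 (Mean).** *We have $\mathbb E U_m=d\,\Gamma(m,L)$. Moreover, $\Gamma(m_\ell,\ell)\ge c\,m_\ell^{2-k/2}$ for all $\ell\ge3$.*

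*Proof.* Given $W$, different agents contribute independently and with constant means. Their contributions are therefore uncorrelated. One relative step is distributed as two ordinary steps, so

$$\operatorname{Cov}(N_r,N_{r+i})=d\big(p_{2i}(0)-1/A\big)=\frac dA\sum_{j\ne0}\lambda_j^{2i}.$$

Summing over two windows whose indices differ by $i\ge1$ gives the covariance

$$v_i=\frac dA\sum_{j\ne0}\lambda_j^{2(i-1)m+2}\Big(\frac{1-\lambda_j^{2m}}{1-\lambda_j^2}\Big)^2 .$$

Thus $\mathbb EU_m=v_2-2v_3+v_4=d\,\Gamma(m,L)$. For the second claim, keep only a term with eigenvalue $\lambda_*(\ell)$. It satisfies $\phi_{m_\ell}(\lambda_*(\ell))\ge c\ell^4$. ∎

**Lemma 3 (Monotonicity).** *For $C_0$ large enough, $\Gamma(m,L)/L$ is nondecreasing over the integers $3\le L\le\sqrt{m/C_0}$.*

*Proof.* In this range, all nontrivial eigenvalues satisfy $\lambda^{2m}\le1/9$. Since $x^{1/2}(1-x)^4$ increases on $[0,1/9]$, the function $\phi_m(\lambda)/\lambda^m$ is nondecreasing for such $\lambda$. Let $\Sigma(L)=L^k\Gamma(m,L)$.

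If $j\neq0$ is not a unit vector, then $1-\lambda_j\ge2(1-\lambda_*)$. This is clear when $j$ has two nonzero coordinates. Otherwise $L\ge4$, and it follows from $\sin^2(2\pi/L)\ge2\sin^2(\pi/L)$. Hence $\lambda_*-\lambda_j\ge(1-\lambda_j)/2\ge c|j|^2/L^2$, and

$$\phi_m(\lambda_j)\le\phi_m(\lambda_*)(\lambda_j/\lambda_*)^m\le\phi_m(\lambda_*)e^{-cC_0|j|^2}.$$

For large $C_0$, the unit vectors therefore supply at least half of $\Sigma(L)$.

Now replace $L$ by $L+1$, staying within the range. The index set grows and no $\lambda_j$ decreases, so no term decreases. Also $\lambda_*(L+1)-\lambda_*(L)\ge c/L^3$. Each unit-vector term is thus multiplied by at least $(1+c/L^3)^m\ge1+cC_0/L$. For large $C_0$ we obtain $\Sigma(L+1)\ge(1+1/L)^{k+1}\Sigma(L)$, which is the claim. ∎

### 3.3 A Variance Bound

Let $P$ be the transition operator of all $n+1$ agents together, and let $\Pi$ be the projection onto constants. The agents move simultaneously and independently, so regardless of $n$,

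$$\|P^m-\Pi\|_{2\to2}=\lambda_*^m\le e^{-cm/L^2}.\tag{5}$$

**Lemma 4 (Variance).** *We have $\operatorname{Var}\tilde d\le Cd\,g(L)/t$. If $L^2\le m\le t/6$, then $\operatorname{Var}U_m\le C\frac mt\,(d\,m\,g(L))^2$.*

*Proof.* By (1) and (2), $\sum_{i\ge0}\max_x|p_i(x)-1/A|\le Cg(L)$. So given any $W$, the number of collisions with one agent in $s$ consecutive rounds has mean $s/A$ and variance at most $Cs\,g(L)/A$. This proves the first claim.

Let $a$ and $b$ be one agent's contributions to $Z_2-Z_1$ and $Z_4-Z_5$. In this paragraph, expectations are conditional on $W$. Both variables have mean zero and second moment at most $Cm\,g(L)/A$. A full window separates them, so (2) gives $\mathbb E[a^2b^2]\le C\,\mathbb Ea^2\,\mathbb Eb^2$. Therefore

$$\mathbb E\big[(Z_2-Z_1)^2(Z_4-Z_5)^2\big]=n\,\mathbb E[a^2b^2]+n(n-1)\big(\mathbb Ea^2\,\mathbb Eb^2+2(\mathbb E[ab])^2\big)\le C(d\,m\,g(L))^2.$$

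The same bound holds after averaging over $W$. The sixth window of each frame is unused. By (5), the statistics of frames $i$ apart thus have correlation at most $e^{-ci}$ in absolute value. Summing the covariances proves the second claim. ∎

### 3.4 Correctness With High Probability

*Proof of Theorem 1.* We may assume $\epsilon\le1/4$. First consider a single run of Algorithm 1 with $t\ge CT(L)/\epsilon^2$.

For a tested $\ell\ge L/2$, Lemma 4 gives

$$\frac{\operatorname{Var}U_{m_\ell}}{(d\,m_\ell^{2-k/2})^2}\le\frac{CT(\ell)}t .$$

Apply Chebyshev's inequality once for each distinct value of $m_\ell$. There are $O(1)$ values with $L/2\le\ell\le2L$. Over the remaining values, the displayed bounds grow geometrically and sum to at most $C/C_1$. Also $\operatorname{Var}(\tilde d/d)\le CAg(L)/t\le CT(L)/t$. By Lemma 2, with probability at least $99/100$ we therefore have $|\tilde d/d-1|\le\epsilon/100$ and, for all tested $\ell\ge L/2$,

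$$\frac{|U_{m_\ell}-d\,\Gamma(m_\ell,L)|}{d\,\Gamma(m_\ell,\ell)}\le\begin{cases}\epsilon/100&\ell\le2L,\\ 1/100&\ell>2L.\end{cases}$$

Assume these bounds hold. By Lemma 3, the ratio $\Gamma(m_\ell,L)/\Gamma(m_\ell,\ell)$ is at least $L/\ell$ for $L/2\le\ell\le L$, and at most $L/\ell$ for $\ell\ge L$.

- The candidate $\ell=\lceil(1-\epsilon)L\rceil$ is tested. It has $L/\ell-(1-\frac1{2\ell})=(\lfloor\epsilon L\rfloor+\frac12)/\ell\ge\epsilon/2$, so it is accepted.
- A candidate $\ell>(1+\epsilon)L$ has $(1-\frac1{2\ell})-L/\ell\ge(\ell-L)/(2\ell)$. This is at least $\epsilon/4$, and at least $1/4$ if $\ell>2L$. So it is rejected.

Thus $\tilde L$ is within $1\pm\epsilon$ of $L$, and both outputs have relative error $O(\epsilon)$. Rescale $\epsilon$.

For general $\delta$, divide time into $2s$ segments, where $s=\Theta(\log(2/\delta))$. Run Algorithm 1 on alternate segments and return the medians. Define an operator $F$ by

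$$(Ff)(x)=\mathbb E_x\big[\mathbf 1\{\text{the run fails}\}\,f(\text{final configuration})\big].$$

Then $\|F\|\le1$ and $\|F\Pi\|\le\sqrt{1/100}$. By (5), $\|FP^m\|\le1/5$ whenever $m$ is at least a segment length. Any given $\lceil s/2\rceil$ runs therefore all fail with probability at most $5^{-s/2}$. The medians fail with probability at most $2^s5^{-s/2}\le\delta$. ∎

## 4 A Matching Lower Bound

**Theorem 5 (A Finite Colony Looks Infinite).** *For $k\ge2$, $L\ge3$ and all $n,t\ge1$,*

$$d_{\rm TV}\big(\mathcal P^t_{n,L},\mathcal P^t_{d,\infty}\big)\le C\sqrt{\frac{t+L}{T(L)}}.$$

**Corollary 6 (Census Lower Bound).** *Let $k\ge2$, $n\ge1$ and $1\le t\le cT(L)$, and let $q\ge2$ be an integer. On at least one of the instances $(n,L)$ and $(q^kn,qL)$, any algorithm misjudges the population by a factor of at least $q^{k/2}$ with probability at least $1/3$.*

*Proof.* The instances have the same density, and a small $c$ forces $L$ to be large. By Theorem 5, their transcripts are within total variation distance $1/3$. Now consider the event $\tilde n\ge q^{k/2}n$. ∎

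**Theorem 5 Proof Outline.** We compare tori of sides $\ell$ and $2\ell$ at equal density, and then sum over $\ell=L,2L,4L,\dots$.

1. Lemma 7 shows that a superposition of i.i.d. sources is nearly Poisson if each source is hard to predict from its own past.
2. Lemmas 8 and 9 give hitting estimates along a typical observer path.
3. We group collisions into local *episodes*, whose mean frequencies are exactly the same on both tori.
4. Lemmas 10–12 show that an agent's past episodes say little about its next one.

### 4.1 An Entropy Bound for Anonymous Sources

Consider a source that, in each round $u=0,\dots,t$, is either silent or emits one symbol from a finite set $\mathcal R_u$. Let $h_u(\gamma)$ be the probability that it emits $\gamma$, given its earlier output. Put

$$\bar h_u(\gamma)=\mathbb Eh_u(\gamma),\qquad H_u=\sum_\gamma h_u(\gamma),$$

and discard symbols with $\bar h_u(\gamma)=0$. We write $D(\cdot\|\cdot)$ for relative entropy.

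**Lemma 7 (Superposition Bound).** *Suppose that always $H_u\le1/2$. Among $n$ independent copies of the source, let $X_u(\gamma)$ count those that emit $\gamma$ in round $u$. Let $Q$ be the law of independent Poisson variables with means $n\bar h_u(\gamma)$. Then*

$$D(\operatorname{Law}(X)\,\|\,Q)\le\sum_{u,\gamma}\frac{\operatorname{Var}h_u(\gamma)+2\,\mathbb E[H_uh_u(\gamma)^2]}{\bar h_u(\gamma)}.$$

*Proof.* By the chain rule and convexity, the left side is at most $\sum_u\mathbb E\,D(\nu_u\|Q_u)$. Here $\nu_u$ is the law of $X_u$ given the earlier outputs of all the labeled copies. Fix $u$ and drop it from the notation.

Bobkov and Ledoux [BL98, Corollary 4] proved that under the Poisson$(\theta)$ law, every positive function $f$ satisfies

$$\operatorname{Ent}f\le\theta\,\mathbb E\big[(f(x+1)-f(x))^2/f(x)\big].$$

Tensorize this inequality, apply it to $\nu/Q+\kappa$, and let $\kappa\downarrow0$. The support of $\nu$ is finite and closed under decreasing a coordinate, so points outside it contribute nothing to the right side. With $e_\gamma$ denoting a unit vector, we get

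$$D(\nu\|Q)\le\sum_\gamma\frac1{n\bar h(\gamma)}\,\mathbb E_\nu\Big[\Big(\frac{(X(\gamma)+1)\,\nu(X+e_\gamma)}{\nu(X)}-n\bar h(\gamma)\Big)^2\Big].$$

Fix $\gamma$. For copy $j$, set $\zeta_j=h^j(\gamma)\mathbf 1\{j\text{ is silent}\}/(1-H^j)$. Summing over the copies that emit $\gamma$ gives, conditionally on the past,

$$(x(\gamma)+1)\,\nu(x+e_\gamma)=\sum_jh^j(\gamma)\,\mathbb P[\text{the other copies produce }x]=\mathbb E\Big[\mathbf 1\{X=x\}\sum_j\zeta_j\Big].$$

So the ratio above is a conditional expectation of $\sum_j\zeta_j$. Apply Jensen's inequality and average over the past. The $\zeta_j$ are then i.i.d. with mean $\bar h(\gamma)$, so the term for $\gamma$ is at most $\operatorname{Var}(\zeta_1)/\bar h(\gamma)$. Finally,

$$\operatorname{Var}\zeta_1=\operatorname{Var}h(\gamma)+\mathbb E\big[h(\gamma)^2H/(1-H)\big].\qquad∎$$

### 4.2 Hitting Bounds Along the Observer's Path

To prove Theorem 5, we may assume that $L$ is large and $L\le t\le T(L)$. Extend $W$ to a two-sided walk. Call a path $w$ *good* if it satisfies:

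- **(G1)** $|w_s-w_r|\le\sqrt{s-r}\,\log L$ whenever $-L\le r\le s\le t+L$.
- **(G2)** $\sum_{m=0}^Lp^\infty_m(w_{r\pm m}-w_r)\ge c\,g(L)$ for each $0\le r\le t$ and each choice of sign.

**Lemma 8 (Good Paths).** *If the constant in (G2) is small enough, $W$ is good with probability at least $1-L^{-2k}$.*

*Proof.* For (G1), use (3) and a union bound, noting that $t\le L^{2k}$. For $k\ge3$, the term $m=0$ gives (G2).

Let $k=2$. Fix $r$ and, by symmetry, the positive sign. For $1\le j\le j_0=\lfloor\log_4L\rfloor$, set

$$D_j=2^{-j}\max_{4^{j-1}\le m\le4^j}|W_{r+m}-W_{r+4^{j-1}}|.$$

These variables are independent, and $\mathbb Ee^{D_j}\le C$ by (3). For a large constant $C_2$, we thus have $\sum_jD_j\le C_2j_0$ except with probability $L^{-10}$. On this event the quantities

$$2^{-j}\max_{m\le4^j}|W_{r+m}-W_r|\le2^{-j}+\sum_{i\le j}2^{i-j}D_i$$

sum to at most $3C_2j_0$. At least half of them are therefore at most $6C_2$. By the local central limit theorem, for each such $j$ beyond a constant, the terms $4^{j-1}<m\le4^j$ contribute at least a positive constant to (G2). A union bound over $r$ finishes the proof. ∎

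Fix a good path $w$, an integer $\ell\ge L$, and a torus of side $M\in\{\ell,2\ell\}$. Set

$$\tau=\ell^2,\qquad R=\lfloor\ell/8\rfloor,\qquad\alpha=\frac{\ell^{2-k}}{g(L)},\qquad\eta=\alpha^{2/3},$$

and let $B=\{y:|y|<R\}$ and $B^+=\{y:|y|<2R\}$. Note that $\alpha\to0$ as $L\to\infty$, uniformly in $\ell$.

Let $Y_r$ be the position of one agent relative to the observer. From now on, a *collision* is a round $r\in[0,t]$ with $Y_r=0$. The process $Y$ is a time-inhomogeneous Markov chain whose steps have size at most $2$. Its time reversal is the same kind of chain for the reversed path.

A *far start* is either a start $Y_\sigma=y$ with $0\le\sigma\le t$ and $|y|\ge R$, or the uniform start at $\sigma=0$. Given a far start, let $S(r)$ be the probability of no collision in $[\sigma,r]$.

**Lemma 9 (Hitting Bounds).** *The following hold for $Y$ and for its time reversal.*

*(a) From the uniform start, an interval of $s\ge L$ rounds contains a collision with probability at most $C\alpha s/\tau$.*

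*(b) From any time and position, $Y$ stays in $B^+$ for $j\tau$ further rounds with probability at most $Ce^{-cj}$.*

*(c) From a far start, $S(\sigma+2\tau)\ge1-\eta$, and $S(r+\tau)\ge(1-2\eta)S(r)$ for all $r\ge\sigma$.*

*Proof.* By (G2), a collision in round $r$ leads in expectation to at least $c\,g(L)$ zeros of $Y$ in $[r,r+L]$. So the probability of a collision in an interval is at most $C/g(L)$ times the expected number of zeros in that interval extended by $L$ rounds. This proves (a).

The box $B^+$ contains at most half the torus. By (2), after any $C\tau$ rounds the walk is outside it with probability at least $1/4$. This proves (b).

For the first part of (c), the uniform start is covered by (a). Suppose instead that $|y|\ge R$, and put $m_0=(R/(2\log L))^2$. In the first $m_0$ rounds the observer moves at most $R/2$, by (G1). By (4), the relevant expected number of zeros is at most

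$$Cm_0\ell^{-k}+C\sum_{m_0<m\le3\tau}m^{-k/2}.$$

The collision probability is therefore at most $C\alpha\log\log L$ for $k=2$, and $C\alpha(\log L)^{k-2}$ for $k\ge3$. Both are at most $\eta$ for large $L$.

This also proves the second part of (c) when $r\le\sigma+\tau$. For larger $r$, the paths that survive to round $r-\tau$ put mass at most $CS(r-\tau)M^{-k}$ on each node in round $r$, by (2). By (a) and induction,

$$S(r)-S(r+\tau)\le C\alpha S(r-\tau)\le2\eta S(r).\qquad∎$$

Choose an integer $I=\Theta(\log(1/\alpha))$ so that, after $I\tau$ rounds, the bounds in (2) and Lemma 9(b) are at most $\alpha$. Then $I\eta=o(\sqrt\alpha)$.

### 4.3 Decomposition of Collisions into Episodes

Define episodes successively. Take the first collision $r$ not covered by an earlier episode.

- Its episode *starts* in the last round $u<r$ with $Y_u\notin B$, or at $u=0$ if there is no such round in $[0,r)$.
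- It *ends* in the first round $\sigma>r$ with $Y_\sigma\notin B^+$, or at $\sigma=t$ if there is no such round up to $t$.

The episode's *record* is $\gamma=(u;Y_u,\dots,Y_\sigma)$. Episodes are disjoint and cover all collisions. The unlabeled collection of all agents' records therefore determines $N_1,\dots,N_t$. We regard an agent as a source that emits the whole record in the round when the episode starts.

Call the agent *free* in round $u$ if every earlier collision has been followed, by round $u$, by an exit from $B^+$. The agent emits a possible record $\gamma$ starting at $(u,z)$ exactly when it is free in round $u$ and follows $\gamma$. If $u\ge1$, then $R\le|z|\le R+1$.

Let $\pi(\gamma)$ be the probability of following $\gamma$ given $Y_u=z$. Let $\mathcal G_u$ be generated by the records emitted before round $u$. When the agent is free at $(u,z)$, those records are determined by its path up to round $u$. The Markov property thus gives

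$$h_u(\gamma)=\rho(u,z)\,\pi(\gamma)M^{-k},\qquad\bar h_u(\gamma)=f(u,z)\,\pi(\gamma)M^{-k},\tag{6}$$

where

$$\rho(u,z)=M^k\,\mathbb P[\text{free at }u,\ Y_u=z\mid\mathcal G_u],\qquad f(u,z)=\mathbb P[\text{free at }u\mid Y_u=z].$$

For $u=0$ we have $\rho=f=1$. For $u\ge1$, $f(u,z)$ is the probability that the reversed walk from $(u,z)$ avoids $0$ until it leaves $B^+$ or reaches round $0$.

Both $f$ and $\pi$ involve only paths in $\{|y|\le2R+1\}$, which cannot wrap around either torus. With $dM^k$ agents, the expected number of copies of $\gamma$ is therefore

$$d\,f(u,z)\,\pi(\gamma),\quad\text{the same for }M=\ell\text{ and }M=2\ell.\tag{7}$$

Given a far start, let $\tilde S(u)$ be the probability that no episode starts in $[\sigma,u)$.

**Lemma 10 (Episodes Are Rare).**

*(a) From a far start, $(1-3I\eta)S(u)\le\tilde S(u+1)\le\tilde S(u)\le S(u)$ for all $u>\sigma$.*

*(b) From the uniform start, an interval $J$ of at most $\tau$ rounds meets an episode with probability at most $C\alpha$.*

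*(c) The expected number of episodes starting in such an interval is at most $C\alpha\min(1,t/\tau)$.*

*Proof.* (a) A collision by round $u$ belongs to an episode starting before $u$. This gives the last inequality, and the middle one is trivial. Now suppose that there is no collision up to round $u+I\tau$, and that $Y$ is outside $B$ at some time in $(u,u+I\tau]$. Then no episode starts by round $u$. By Lemma 9, this event has probability at least $((1-2\eta)^I-\alpha)S(u)$.

(b) Cut the time on both sides of $J$ into blocks of $\tau$ rounds. Suppose that an episode meets $J$ but $J$ contains no collision. Then for some $j\ge1$, the $j$th block on one side contains a collision, and $Y$ stays in $B^+$ through the $j-1$ blocks in between. Apply Lemma 9(a,b), forward in time for earlier blocks and backward for later ones. The total probability is at most $C\alpha\sum_{j\ge0}e^{-cj}$.

(c) An episode ending before round $t$ leaves the agent at a far start. By (a) and Lemma 9(c), another episode starts within $\tau$ rounds with probability at most $1/2$. The expected number of starts in $J$ is thus at most twice the probability of having one. Bound this by (b), or by Lemma 9(a) applied to $[0,t]$ when $t<\tau$. ∎

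### 4.4 A Bound on Predicting the Next Episode

To account for stretches in which the observer moves unusually fast, define

$$K_u=\max\Big(1,\ \max_{0\le s\le u,\ |z-y|\ge R-1}M^k\,\mathbb P[Y_u=z\mid Y_s=y]\Big).$$

**Lemma 11 (Prediction Bound).** *For $1\le u\le t$ and $R\le|z|\le R+1$,*

$$f(u,z)\ge\tfrac12,\qquad H_u\le\tfrac12,\qquad\rho(u,z)\le CK_u,\qquad\mathbb E\big[(\rho(u,z)-1)^2\big]\le CK_u^2\alpha.$$

*Proof.* Lemma 9, applied to the reversed walk, gives $f\ge(1-2\eta)^I-\alpha\ge1/2$.

Define a $\mathcal G_u$-measurable *age* $a$ as follows. If the last record emitted before $u$ ends in round $\sigma$, put $a=\max(u-\sigma,0)/\tau$. If there is no such record, put $a=\infty$. We will show that

$$|\rho-1|\le CK_u\big(e^{-ca}+\sqrt\alpha\big).\tag{8}$$

If $a=0$, then $\rho=H_u=0$ and (8) holds.

Otherwise, the conditional law of $Y$ after the last episode is that of a far start, conditioned on no episode starting in $[\sigma,u)$. The start is the endpoint $y$ of that episode, with $|y|\ge2R$, or the uniform start if $a=\infty$. Write $\mathbb P_*$ for the unconditioned law from this start. Then

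$$\rho=\frac{M^k\,\mathbb P_*[\text{no collision in }[\sigma,u],\ Y_u=z]}{\tilde S(u)},\qquad H_u=1-\frac{\tilde S(u+1)}{\tilde S(u)}.\tag{9}$$

Lemma 10(a) gives $H_u\le3I\eta\le1/2$.

Let $m=\min(u-\sigma,I\tau)$ and

$$\rho'=M^k\,\mathbb P_*[Y_u=z\mid\text{no collision in }[\sigma,u-m]].$$

There are three cases.

- If $m=I\tau$, then $|\rho'-1|\le\alpha$ by the choice of $I$.
- If $m<I\tau$ and the start is a point $y$, then $\rho'=M^k\,\mathbb P[Y_u=z\mid Y_\sigma=y]\le K_u$. When $a\ge1$, (2) also gives $|\rho'-1|\le Ce^{-ca}$.
- If $m<I\tau$ and the start is uniform, then $\rho'=(1-\mathbb P[Y_u=z\mid Y_0=0])/(1-M^{-k})=1+O(K_u\alpha)$.

In every case, $|\rho'-1|\le CK_u(e^{-ca}+\alpha)$.

By Lemmas 9(c) and 10(a), both $S(u)$ and $\tilde S(u)$ lie between $(1-5I\eta)S(u-m)$ and $S(u-m)$. The numerator of $\rho$ in (9) equals $S(u-m)\rho'$ minus the contribution of paths whose first collision is in $(u-m,u]$. By the Markov property at that collision, this contribution is at most

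$$K_u\big(S(u-m)-S(u)\big)\le5I\eta K_uS(u-m).$$

Hence $|\rho-\rho'|\le CK_uI\eta$, which proves (8) and the bound $\rho\le CK_u$.

Finally, $a\le j$ implies that an episode meets $[u-j\tau,u]$. By Lemma 10(b), $\mathbb P[a\le j]\le C(j+1)\alpha$. So $\mathbb Ee^{-2ca}\le C\alpha$, and squaring (8) completes the proof. ∎

The definition of $K_u$ makes sense for every path $w$. In the next lemma the expectation is over $W$.

**Lemma 12 (Observer Speed).** *For an interval $J$ of at most $\tau$ rounds, $\mathbb E\max_{u\in J}K_u^3\le C$.*

*Proof.* We have $\mathbb P[Y_u=z\mid Y_s=y]=p_{u-s}(z-y+w_u-w_s)$ on the torus of side $M$. Let $x\ge1$. By (4), $K_u>Cx^{k/2}$ forces $|w_u-w_s|>R/2$ for some $s$ with $1\le u-s\le\tau/x$. For $u\in J$, every such stretch lies in one of $O(x)$ fixed intervals of length $O(\tau/x)$. By (3), the probability that one occurs is at most $Cxe^{-cx}$. ∎

### 4.5 From the Torus to the Infinite Colony

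*Proof of Theorem 5.* Take $\ell=2^iL$ and $M\in\{\ell,2\ell\}$, with $dM^k$ agents. Fix a good path $w$.

Let $\beta_u=\sum_\gamma\bar h_u(\gamma)$ be the probability that an episode starts in round $u$. Lemma 10 gives $\beta_u\le C\alpha$. By (6) and Lemma 11,

$$h_u(\gamma)\le CK_u\bar h_u(\gamma),\qquad H_u\le CK_u\alpha,\qquad\operatorname{Var}h_u(\gamma)\le CK_u^2\alpha\,\bar h_u(\gamma)^2.$$

These bounds also hold for $u=0$, where $h_0$ is deterministic and $H_0=\beta_0\le1/2$. Round $u$ therefore contributes at most $CK_u^3\alpha\beta_u$ to the sum in Lemma 7.

Split $[0,t]$ into $\lceil(t+1)/\tau\rceil$ intervals $J$ of at most $\tau$ rounds. Let $\Delta(w)$ be the relative entropy of the record counts with respect to their Poisson approximation. Lemma 10(c) gives

$$\Delta(w)\le C\alpha^2\min(1,t/\tau)\sum_J\max_{u\in J}K_u^3 .$$

By Lemma 12,

$$\mathbb E\big[\mathbf 1\{W\text{ good}\}\,\Delta(W)\big]\le\frac{C\alpha^2t}{\tau}=\frac{Ct}{T(L)}\,2^{-i(2k-2)}.$$

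By (7), the Poisson approximation is the same for both values of $M$. Let $\delta_i(w)$ be the total variation distance between the laws of $(N_r)_{r\le t}$, given $w$, on the two tori. Pinsker's and Jensen's inequalities yield

$$\mathbb E\big[\mathbf 1\{W\text{ good}\}\,\delta_i(W)\big]\le C\,2^{-i(k-1)}\sqrt{t/T(L)}.$$

Only agents starting within distance $2t$ of the observer affect its counts. As $i\to\infty$, their initial configuration converges in total variation to independent Poisson$(d)$ occupation numbers. Summing over $i$ and applying Lemma 8 gives

$$d_{\rm TV}\big(\mathcal P^t_{n,L},\mathcal P^t_{d,\infty}\big)\le L^{-2k}+C\sqrt{t/T(L)}\le C\sqrt{t/T(L)}.\qquad∎$$

## 5 Extensions to Other Topologies

### 5.1 Census on the Ring

Theorem 1 already covers the ring. The matching lower bound is simpler than in higher dimensions, because it concerns times before mixing.

**Theorem 13 (Lower Bound on the Ring).** *For $k=1$, $L\ge3$ and all $n,t\ge1$,*

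$$d_{\rm TV}(\mathcal P^t_{n,L},\mathcal P^t_{d,\infty})\le C(t/L^2)^{1/4}.$$

*Consequently, Corollary 6 also holds for $k=1$.*

*Proof.* We may assume that $t/L^2$ is below a small constant. Now call $w$ good if $\max_{0\le r\le t}|w_r|\le L/100$. By (3), this fails with probability at most $Ce^{-cL^2/t}$.

Define episodes as in Section 4.3. The identities (6), (7) and (9) remain valid. An agent moves more than $L/100$ within $t$ rounds with probability at most $1/8$. So for good $w$, any far start leads to a collision with probability at most $1/4$, in either direction of time.

It follows that $f\ge3/4$, $\tilde S\ge3/4$ and $H_u\le1/4$. By (4) we have $K_u\le C$, so (9) gives $h_u\le C\bar h_u$. Lemma 7 now bounds $\Delta(w)$ by a constant times the expected number of episodes of one agent. That number is at most $\frac43\mathbb P[\text{some collision}\mid W=w]$.

Averaged over $W$, this probability is at most $C\sqrt t/\ell$, since the relative walk has expected range $O(\sqrt t)$. Apply Pinsker's inequality and sum over $\ell=2^iL$ as before. ∎

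### 5.2 Census on the Complete Graph

Suppose that each agent jumps to a uniform node in every round. The counts are then independent Binomial$(n,1/A)$ variables. Lemma 7 with a single symbol, or [KHJ05, Theorem 1], bounds their relative entropy from independent Poisson$(d)$ variables by $2t/A^2$. A census thus needs $\Omega(A^2)$ rounds. This is the known rate for the binomial problem [Hal94], and we include it only for comparison.

## 6 Discussion and Future Work

Our bounds match for constant accuracy and confidence. We have not shown that the factor $\epsilon^{-2}\log(2/\delta)$ in Theorem 1 is necessary. That would require comparing two nearby tori after both have become distinguishable from the infinite colony. Algorithm 1 also runs for a prescribed time, and we leave open the exact cost of deciding when to stop.

It would be interesting to know which other families of graphs have a census time equal to the squared hitting time divided by the relaxation time. Lemma 7 uses no geometry, so it may be a useful starting point.

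Finally, Theorem 14 below gives only an upper bound for an observer that chooses its steps. We do not know whether its exponent $3/4$ is optimal, or whether reacting to collisions can improve it.

## A Straight-Line-Based Census

An observer that walks straight circles the torus in $L$ rounds. In that time the agents it has passed move only about $\sqrt L$, so its counts have a faint echo at lag $L$. Correlating counts along a moving probe is also the principle of scanning fluorescence spectroscopy [Pet86].

**Theorem 14 (Straight-Line Census).** *Let $k=2$. Suppose that the observer chooses its own steps while the other agents walk lazily. Suppose also that it is given an integer $\ell_0$ with $\ell_0\le L$ and $1/\ell_0\le d\le1$. With probability at least $1-C\ell_0^{-1/4}$, Algorithm 2 stops within $O(A^{3/4}\log A)$ rounds and estimates $n$ within a factor $1\pm CL^{-1/8}$.*

**Algorithm 2 (Straight-Line-Based Census).** Perform the following stage for $\ell=\ell_0,2\ell_0,4\ell_0,\dots$. Here $c_1$ is a small constant and $C_3$ is a large one.

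1. Set $t_0=\lceil C_3\ell^{3/2}\rceil$, $b=\lceil\sqrt\ell\rceil$ and $h_0=\lceil\ell/2\rceil$.
2. Make $\lceil C\log\ell\rceil$ runs of $t_0+3\ell$ steps to the right. Take $\lceil\ell^{0.9}\rceil$ steps upward between runs.
3. In each run, with counts $N_1,N_2,\dots$, compute $\tilde d=\frac1{t_0}\sum_{r\le t_0}N_r$ and
$$V_h=\sum_{r=1}^{t_0}\sum_{i=0}^{b-1}N_r\,(N_{r+h+i}-N_{r+h_0+i})\qquad(\ell\le h<2\ell).$$
The run votes for $h$ if $V_h\ge c_1\tilde d\,t_0/\sqrt\ell$.
4. If some $h$ receives a majority, take the least such $h$ and return $\tilde n=\tilde d\,h^2$, using the first run's $\tilde d$.

*Proof of Theorem 14.* We may assume that $\ell_0$ is large in terms of $C_3$. Fix a stage with $\ell\le L$, and let $t_\ell=O(\ell^{3/2}\log\ell)$ be its length. We analyze it as though all earlier stages had been run without stopping.

**Poissonization.** A given agent is met in this stage with probability $p\le t_\ell/A=O(\ell^{-1/4})$. Binomial$(n,p)$ and Poisson$(np)$ are within total variation distance $p$ [BH84]. At this cost, we may assume that the number of agents is Poisson$(n)$.

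Put $e_i=p_i((i,0))$. Within a run, $\operatorname{Cov}(N_r,N_{r+i})=d\,e_i$. The joint cumulant of four counts is $d\,e_{i_1}e_{i_2}e_{i_3}$, where $i_1,i_2,i_3$ are the consecutive gaps between their times.

By (1), the indices $i\le 2t_0$ whose nearest multiple of $L$ is $qL$ contribute at most $C/\sqrt{qL}$ to $\sum_ie_i$ if $q\ge1$, and at most $C$ if $q=0$. Hence, with constants independent of $C_3$,

$$\sum_{i\le2t_0}e_i\le C,\qquad\sum_{\ell/6\le i\le3\ell}e_i\le C/\sqrt\ell.\tag{10}$$

**Mean.** We have $\mathbb EV_h=d\,t_0\sum_{i<b}(e_{h+i}-e_{h_0+i})$. By (1), this is $o(d\,t_0/\sqrt\ell)$ when $h\le L-\sqrt\ell\log\ell$. If $h=L$ is tested, the local central limit theorem gives $e_{L+i}\ge c/\ell$ for $i<b$. So $\mathbb EV_L\ge2c_1d\,t_0/\sqrt\ell$ for a suitable $c_1$.

**Variance.** By (10), the covariance matrix of a run has operator norm at most $Cd$. Write $N_r=d+\bar N_r$, and split $V_h$ into a linear and a quadratic form in $\bar N$.

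The linear form telescopes to $O(\ell)$ coefficients of size at most $db$. Its variance is at most $Cd^3\ell^2$.

The quadratic form has $2t_0b$ nonzero coefficients, each $\pm1$. Products of covariances contribute at most $Cd^2t_0b$ to its variance. Every fourth cumulant that appears involves two times whose difference lies in $[\ell/2,3\ell]$, so one of its three gaps lies in $[\ell/6,3\ell]$. By (10), these cumulants contribute at most $Cd\,t_0/\sqrt\ell$.

Since $1/\ell\le d\le1$, we conclude that

$$\operatorname{Var}V_h\le Cd^2t_0\sqrt\ell\le\frac C{C_3}\Big(\frac{d\,t_0}{\sqrt\ell}\Big)^2.$$

Also $\operatorname{Var}(\tilde d/d)\le C\ell^{-1/2}$, so $|\tilde d/d-1|\le\ell^{-1/8}$ except with probability $C\ell^{-1/4}$. Call it an error to vote for some $h\le L-\sqrt\ell\log\ell$, or not to vote for $h=L$ when it is tested. For large $C_3$, a run errs on any given $h$ with probability at most $1/10$.

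**Independence of runs.** Different runs use rows at least $\ell^{0.9}$ apart on the torus. By (3), the expected number of agents met in two runs is at most

$$Cd\,t_\ell\exp(-c\ell^{1.8}/t_\ell)\le C/\ell.$$

Deleting these agents changes nothing, except with probability $C/\ell$. After the deletion, the runs are independent by Poisson splitting. A Chernoff bound and a union bound over $h$ then show that no majority errs, except with probability $C/\ell$.

**Conclusion.** The failure probabilities of all stages with $\ell\le L$ sum to at most $C\ell_0^{-1/4}$. If no failure occurs, the algorithm stops no later than the stage with $\ell\le L<2\ell$, after $O(L^{3/2}\log L)$ rounds. Its chosen $h$ satisfies $L-\sqrt\ell\log\ell<h\le L$. This forces $\ell\ge L/3$, and so $\tilde d\,h^2=(1\pm CL^{-1/8})\,n$. ∎
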